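# A SHORT PROOF OF THE SECOND-ORDER NECESSARY CONDITIONS FOR ABNORMAL MINIMIZERS OF PROBLEMS WITH EQUALITY AND INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a local minimizer of a twice continuously differentiable problem on a linear space, with finitely many constraints, of which $k$ are active and have linearly dependent gradients. Arutyunov, Karamzin and Pereira showed that second-order necessary conditions then hold with multipliers whose Hessian is nonnegative on a subspace of codimension at most $k-1$ annihilated by those gradients. We give a short, self-contained proof of their theorem. It rests on one explicit penalty function and uses no real algebraic geometry.

**Keywords:** Mathematical Programming, Second-order Necessary Optimality Conditions, Abnormal Points, Penalty Functions

## 1. INTRODUCTION

This article concerns the problem

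$$(\mathcal P)\qquad f(x)\to\min,\qquad F_1(x)=0,\qquad F_2(x)\le 0 .$$

Here $X$ is a real linear space, $f:X\to\mathbb R$, $F_1:X\to\mathbb R^{k_1}$, $F_2:X\to\mathbb R^{k_2}$, and inequalities between vectors are read coordinatewise. The data are twice continuously differentiable in the sense of Section 2.

To see what is at stake, suppose first that there are only equality constraints, and let $x_0$ be a local minimizer. When $F_1'(x_0)$ is onto, some Lagrange multiplier makes the Hessian of the Lagrange function nonnegative on $\ker F_1'(x_0)$. Otherwise this can fail, as in the following variant of an example from (Arutyunov, Karamzin and Pereira, 2008):

$$(E1)\qquad -x_1^2-x_2^2\to\min,\qquad x_1x_2=0,\qquad x_1^2-x_2^2=0 .$$

The origin is the only feasible point, and the kernel is the whole plane. For every multiplier the Hessian is a nonzero form with nonpositive trace, so it takes negative values.

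The remedy is to ask for nonnegativity on a smaller subspace. Let $k$ be the number of active constraints of $(\mathcal P)$. Arutyunov (2000) proved that, for each critical direction, some multiplier has a Hessian that is nonnegative both in that direction and on a subspace of codimension at most $k$ annihilated by the active gradients. When these gradients are linearly dependent, $k$ can be lowered to $k-1$. This was shown for equality constraints in (Arutyunov and Karamzin, 2006), and for $(\mathcal P)$ in (Arutyunov, Karamzin and Pereira, 2008; 2009). The 2008 paper describes its proof as a combination of a perturbation method with real algebraic geometry.

Our goal is to prove the latter theorem, with the same hypotheses and conclusion, using only Taylor's formula, compactness, linear algebra, and the conditions for an unconstrained minimum. Neither the multiplier rule nor the bound $k$ is assumed.

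Several ingredients are borrowed. Obtaining multipliers from a quadratic penalty goes back to McShane (1973). Arutyunov's perturbation method (Arutyunov, 1998; 2000) supplies two further ideas: an auxiliary scalar variable multiplying constraint values taken along a critical direction, and the passage to infinite dimensions through a family of compact sets of multipliers. Lemma 3.1 is standard linear algebra. What we add is the last term of (6) below, which lets the auxiliary variable supply the extra dimension directly.

Related refinements for abnormal points appear in (Arutyunov and Karamzin, 2007) and (Avakov, Arutyunov and Karamzin, 2014), and the subject is surveyed in (Arutyunov, 2012). Conditions with a single multiplier, under additional rank assumptions, are studied in (Andreani et al., 2026). We have not had access to the full texts of the 2006, 2007, 2009 and 2014 papers, so our comparison with the earlier proof relies on its description in the 2008 paper.

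## 2. THE MAIN RESULT

A subset of $X$ is open in the *finite topology* if its trace on each finite-dimensional subspace is open. Local minimality and smoothness refer to this topology. All that we use is the following: for every finite-dimensional subspace $M\ni x_0$, the restrictions of $f,F_1,F_2$ to $M$ are twice continuously differentiable near $x_0$, and $x_0$ is a local minimizer of $(\mathcal P)$ restricted to $M$. The first and second derivatives at $x_0$ are then linear and symmetric bilinear mappings on $X$. Primes denote derivatives in $x$.

For $\lambda=(\lambda^0,\lambda^1,\lambda^2)\in\mathbb R\times\mathbb R^{k_1}\times\mathbb R^{k_2}$, put

$$\mathcal L(x,\lambda)=\lambda^0f(x)+\langle\lambda^1,F_1(x)\rangle+\langle\lambda^2,F_2(x)\rangle .$$

The set $\Lambda(x_0)$ of Lagrange multipliers is defined by

$$\mathcal L'(x_0,\lambda)=0,\qquad \langle\lambda^2,F_2(x_0)\rangle=0,\qquad \lambda^0\ge0,\quad\lambda^2\ge0,\quad|\lambda|=1 .$$

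Let $I=\{i:F_2^i(x_0)=0\}$ and $k=k_1+|I|$. Let $F:X\to\mathbb R^k$ consist of $F_1$ and the coordinates $F_2^i$, $i\in I$, and write

$$A=F'(x_0),\qquad C=\{0\}\times\mathbb R_-^{|I|}\subseteq\mathbb R^k .$$

For an integer $r\ge0$, the set $\Lambda_r(x_0)$ consists of those $\lambda\in\Lambda(x_0)$ that admit a subspace $\Pi\subseteq\ker A$, of codimension at most $r$ in $X$, with

$$\mathcal L''(x_0,\lambda)[x,x]\ge0\qquad\forall x\in\Pi .$$

The cone of critical directions is

$$\mathcal K(x_0)=\{h\in X:\ f'(x_0)h\le0,\ Ah\in C\}.$$

The point $x_0$ is *abnormal* if $k>0$ and the $k$ active gradients are linearly dependent. Equivalently, there is a unit vector $\mu\in\mathbb R^k$ with

$$\langle\mu,Ax\rangle=0\qquad\forall x\in X. \tag{1}$$

**Theorem 2.1** (Arutyunov, Karamzin and Pereira, 2008). *Under the smoothness assumption above, let $x_0$ be an abnormal local minimizer of $(\mathcal P)$. Then $\Lambda_{k-1}(x_0)\ne\emptyset$, and*

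$$\max_{\lambda\in\Lambda_{k-1}(x_0)}\mathcal L''(x_0,\lambda)[h,h]\ge0\qquad\forall h\in\mathcal K(x_0). \tag{2}$$

## 3. PROOF OF THE MAIN RESULT

After a translation, $x_0=0$ and $f(0)=0$. We omit $x_0$ from $\Lambda$, $\Lambda_r$ and $\mathcal K$. Inactive inequalities carry zero multipliers and hold near $0$ in each finite-dimensional subspace, so we delete them. The constraints now read $F(x)\in C$, with $F(0)=0$. Multipliers have the form $\lambda=(\lambda^0,\nu)$ and lie in the compact set

$$S=\{(\lambda^0,\nu)\in\mathbb R_+\times(\mathbb R^{k_1}\times\mathbb R_+^{|I|}):\ |(\lambda^0,\nu)|=1\}.$$

Write $B_\lambda=\mathcal L''(0,\lambda)$, and fix $\mu$ as in (1).

### 3.1 A test for membership in $\Lambda_{k-1}$

**Lemma 3.1** *A multiplier $\lambda\in\Lambda$ belongs to $\Lambda_{k-1}$ if and only if every $k$-dimensional subspace $E\subseteq X$ contains a vector $\xi$ with*

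$$\xi\ne0,\qquad A\xi=0,\qquad B_\lambda[\xi,\xi]\ge0. \tag{3}$$

*In particular, $\Lambda_{k-1}$ is compact.*

*Proof.* A subspace of codimension at most $k-1$ meets every such $E$ nontrivially. This gives necessity.

Conversely, let $W$ be a complement of $\ker A$ in $X$, and let $V\subseteq\ker A$ be a subspace on which $B_\lambda$ is negative definite. No vector of $V\oplus W$ satisfies (3), so $\dim V+\dim W\le k-1$. Take $V$ of maximal dimension and set

$$\Pi=\{x\in\ker A:\ B_\lambda[x,v]=0\ \ \forall v\in V\}.$$

Then $\operatorname{codim}\Pi\le\dim W+\dim V\le k-1$. If some $x\in\Pi$ had $B_\lambda[x,x]<0$, then $x\notin V$ and $B_\lambda$ would be negative definite on $V\oplus\mathbb Rx$, contrary to maximality.

Finally, $\Lambda$ is closed in $S$. For fixed $E$, the solvability of (3) is a closed condition on $\lambda$, because the unit sphere of $E$ is compact. $\square$

### 3.2 The penalty argument

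**Lemma 3.2** *Let $X$ be finite-dimensional, let $h\in\mathcal K$ and $s\in C$, and let*

$$c>\tfrac12f''(0)[h,h],\qquad y=\tfrac12F''(0)[h,h]-s. \tag{4}$$

*If $\langle\mu,y\rangle\ne0$, then there exists $\lambda=(\lambda^0,\nu)\in\Lambda_{k-1}$ with*

$$\lambda^0c+\langle\nu,y\rangle\ge0. \tag{5}$$

*Proof.* Give $X$ a Euclidean structure. Let $\varepsilon\in(0,1)$ be so small that the data are twice continuously differentiable near the ball $|x|\le\varepsilon$, and $f\ge0$ at the feasible points of this ball. For $x\in X$ and a scalar $\chi\ge0$, put

$$\rho=\chi+\varepsilon|x|^2,\qquad p=1+\varepsilon^2,\qquad D=\{(x,\chi):\ \chi\ge0,\ \rho\le\varepsilon^3\}.$$

The set $D$ is compact, and $|x|\le\varepsilon$ on it. Define

$$g(x,\chi)=f(x)-c\chi+a\rho^{\,p}, \tag{6}$$

where $a>0$ is so large that $g>0$ at all points of $D$ with $\rho=\varepsilon^3$.

*Step 1: an interior minimizer.* Since $f'(0)h\le0$ and $p>1$, Taylor's formula gives, as $t\to0+$,

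$$g(th,t^2)\le t^2\left(\tfrac12f''(0)[h,h]-c\right)+o(t^2),\qquad \frac{F(th)-tAh}{t^2}-s\to y .$$

Fix $t>0$ so small that $(th,t^2)\in D$, the number $\gamma=-g(th,t^2)$ is positive, and the vector

$$y_\varepsilon=\frac{F(th)-tAh}{t^2}-s$$

satisfies $|y_\varepsilon-y|\le\varepsilon$. For $b>0$, consider on $D$ the function

$$\Phi(x,\chi)=g(x,\chi)+b\,\operatorname{dist}\big(F(x)-\chi y_\varepsilon,\,C\big)^2 .$$

We have $F(th)-t^2y_\varepsilon=tAh+t^2s\in C$, so $\Phi(th,t^2)=-\gamma$ for every $b$.

On the compact set $\{x:(x,0)\in D,\ g(x,0)\le-\gamma\}$ we have $f<0$. This set therefore contains no feasible point, and $\operatorname{dist}(F(x),C)$ is bounded away from zero on it. Hence we can fix $b$ so large that $\Phi(x,0)>-\gamma$ whenever $(x,0)\in D$.

Let $(x_\varepsilon,\chi_\varepsilon)$ minimize $\Phi$ on $D$, and let $\rho_\varepsilon$ be the corresponding value of $\rho$. The minimum is at most $-\gamma$. The choice of $a$ thus gives $\rho_\varepsilon<\varepsilon^3$, and the choice of $b$ gives $\chi_\varepsilon>0$. So the minimizer is interior to $D$.

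*Step 2: differentiation.* Let $w$ be the point of $C$ nearest to $F(x_\varepsilon)-\chi_\varepsilon y_\varepsilon$. The residual $z=F(x_\varepsilon)-\chi_\varepsilon y_\varepsilon-w$ lies in $\mathbb R^{k_1}\times\mathbb R_+^{|I|}$. The function

$$\Psi(x,\chi)=g(x,\chi)+b\,|F(x)-\chi y_\varepsilon-w|^2$$

majorizes $\Phi$ and agrees with it at $(x_\varepsilon,\chi_\varepsilon)$. It therefore has an unconstrained local minimum there, and it is twice continuously differentiable nearby. Put

$$\lambda_\varepsilon=(\lambda^0_\varepsilon,\nu_\varepsilon)=\frac{(1,2bz)}{|(1,2bz)|}\in S,\qquad \beta_\varepsilon=\lambda_\varepsilon^0\,a\,p\,\rho_\varepsilon^{\,p-1}>0 .$$

The derivatives of $\lambda^0_\varepsilon\Psi$ in $\chi$ and in $x$ vanish at the minimizer:

$$\lambda^0_\varepsilon c+\langle\nu_\varepsilon,y_\varepsilon\rangle=\beta_\varepsilon,\qquad \mathcal L'(x_\varepsilon,\lambda_\varepsilon)+2\varepsilon\beta_\varepsilon x_\varepsilon=0. \tag{7}$$

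In particular, $0<\beta_\varepsilon\le|c|+|y|+1$.

Now take any $(\xi,\sigma)\in X\times\mathbb R$ with

$$|\xi|=1,\qquad F'(x_\varepsilon)\xi=\sigma y_\varepsilon. \tag{8}$$

In this direction the first derivative of $F(x)-\chi y_\varepsilon$ is zero. Nonnegativity of the second derivative of $\lambda^0_\varepsilon\Psi$ therefore reads

$$\mathcal L''(x_\varepsilon,\lambda_\varepsilon)[\xi,\xi]+2\varepsilon\beta_\varepsilon+\varepsilon^2\beta_\varepsilon\,\frac{(\sigma+2\varepsilon\langle x_\varepsilon,\xi\rangle)^2}{\rho_\varepsilon}\ge0. \tag{9}$$

By (1) and (8),

$$\sigma\langle\mu,y_\varepsilon\rangle=\langle\mu,(F'(x_\varepsilon)-A)\xi\rangle .$$

The mapping $F'$ is Lipschitz near $0$, and $\langle\mu,y_\varepsilon\rangle\to\langle\mu,y\rangle\ne0$. Hence, for all small $\varepsilon$, we have $|\sigma|\le\ell|x_\varepsilon|$ with $\ell$ independent of $\varepsilon$, $\xi$ and $\sigma$. Since $\varepsilon|x_\varepsilon|^2\le\rho_\varepsilon$, the fraction in (9) is at most $(\ell+2)^2/\varepsilon$. Thus (8) implies

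$$|\sigma|\le\ell\varepsilon,\qquad \mathcal L''(x_\varepsilon,\lambda_\varepsilon)[\xi,\xi]\ge-\big(2+(\ell+2)^2\big)\beta_\varepsilon\,\varepsilon. \tag{10}$$

*Step 3: the limit.* Choose a sequence $\varepsilon\to0$ along which $\lambda_\varepsilon\to\lambda\in S$. Since $x_\varepsilon\to0$, $y_\varepsilon\to y$, and $\beta_\varepsilon$ is positive and bounded, (7) yields $\lambda\in\Lambda$ and (5).

Let $E\subseteq X$ be any $k$-dimensional subspace. The linear mapping

$$E\times\mathbb R\to\mathbb R^k,\qquad(\xi,\sigma)\mapsto F'(x_\varepsilon)\xi-\sigma y_\varepsilon,$$

has a nontrivial kernel. For small $\varepsilon$ we have $y_\varepsilon\ne0$, so each nonzero element of this kernel has $\xi\neq0$. Hence (8) has a solution $(\xi_\varepsilon,\sigma_\varepsilon)$ with $\xi_\varepsilon\in E$. By (8) and (10), any limit point of the unit vectors $\xi_\varepsilon$ satisfies (3). Lemma 3.1 now gives $\lambda\in\Lambda_{k-1}$. $\square$

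### 3.3 Proof of Theorem 2.1

Fix $h\in\mathcal K$. It suffices to find $\lambda\in\Lambda_{k-1}$ with $B_\lambda[h,h]\ge0$. Indeed, $h=0$ then gives nonemptiness, and the maximum in (2) is attained by Lemma 3.1.

*Finite-dimensional $X$.* Suppose first that

$$\langle\mu,F''(0)[u,u]\rangle=0\quad\forall u\in\ker A,\qquad\langle\mu,s\rangle=0\quad\forall s\in C. \tag{11}$$

Then the coordinates of $\mu$ corresponding to inequalities vanish. Both vectors $(0,\pm\mu)$ belong to $\Lambda_{k-1}$, with $\Pi=\ker A$, whose codimension is at most $k-1$ by (1). One of the two satisfies $B_\lambda[h,h]\ge0$.

If (11) fails, choose $u\in\ker A$ and $s\in C$ for which the two numbers in (11) are not both zero. Replacing $u$ by $-u$ if necessary, assume $f'(0)u\le0$. For $\delta>0$, put

$$h_\delta=h+\delta u\in\mathcal K,\qquad c_\delta=\tfrac12f''(0)[h_\delta,h_\delta]+\delta,\qquad y_\delta=\tfrac12F''(0)[h_\delta,h_\delta]-\delta^3s .$$

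The polynomial $\delta\mapsto\langle\mu,y_\delta\rangle$ has a nonzero coefficient at $\delta^2$ or at $\delta^3$. It is therefore nonzero for all small $\delta>0$. Lemma 3.2, applied to $h_\delta$, $\delta^3s$ and $c_\delta$, gives $\lambda_\delta\in\Lambda_{k-1}$ with

$$\lambda_\delta^0c_\delta+\langle\nu_\delta,y_\delta\rangle\ge0 .$$

Any limit point $\lambda$ as $\delta\to0$ lies in the compact set $\Lambda_{k-1}$ and satisfies $B_\lambda[h,h]\ge0$.

*Arbitrary $X$.* For a finite-dimensional subspace $M\ni h$, let $\Gamma_M$ be the set of $\lambda\in S$ such that:

- $\mathcal L'(0,\lambda)$ vanishes on $M$;
- $B_\lambda[h,h]\ge0$;
- every $k$-dimensional subspace $E\subseteq M$ contains a solution of (3).

The problem restricted to $M$ has the same $k$ and still satisfies (1). By the finite-dimensional case and Lemma 3.1, $\Gamma_M$ is nonempty and compact. Since $\Gamma_{M+M'}\subseteq\Gamma_M\cap\Gamma_{M'}$, these sets have the finite intersection property, and hence a common point $\lambda$. Every vector of $X$, and every $k$-dimensional subspace, lies in some such $M$. So $\lambda\in\Lambda_{k-1}$ by Lemma 3.1, and $B_\lambda[h,h]\ge0$. $\square$

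## 4. DISCUSSION

The proof answers the following question in concrete terms.

*Why does abnormality save one dimension?*

The variable $\chi$ allows the constraint values to move along $y$. Second-order information is then available for all $\xi$ with $F'(x_\varepsilon)\xi\in\mathbb Ry_\varepsilon$, which amounts to $k-1$ linear conditions rather than $k$. Abnormality lets us choose $y$ outside the range of $A$, except in the trivial case (11). This forces $\sigma\to0$, so the limiting vectors still lie in $\ker A$.

Some such hypothesis is necessary: for $-x^2\to\min$, $x=0$, we have $k=1$ and $\Lambda_0=\emptyset$. Example $(E1)$ shows that, in general, a second dimension cannot be saved.

The difficulty is to keep the penalized minimizer near the origin, with $\chi>0$, without adding much curvature in the new direction. By (9), this requires control of $|x|^2$, which $\chi$ alone does not provide. Consider

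$$(E2)\qquad -x_1^2\to\min,\qquad x_1^4+x_2^2=0 .$$

If the right-hand side of the constraint is replaced by $\chi>0$, the minimizers satisfy $|x|^2=\sqrt\chi$, so $|x|^2/\chi$ is unbounded as $\chi\to0$.

The term $a\rho^p$ in (6) meets these requirements together:

- Its large coefficient confines the minimizer.
- Since $p>1$, it is negligible at the test point $(th,t^2)$.
- Since $\rho\ge\varepsilon|x|^2$ and $p-1=\varepsilon^2$, its contribution to (9) is $O(\varepsilon)$. The size of $a$ does not matter, because $a$ enters (9) only through $\beta_\varepsilon$, which (7) keeps bounded.

The same argument also gives the bound $k$ of (Arutyunov, 2000) at any local minimizer, abnormal or not. Take $s=0$ in (4), use subspaces $E$ of dimension $k+1$ in Lemma 3.1 and Step 3, and solve (8) with $\sigma=0$. The vector $\mu$ is then not needed. It remains to let $c$ decrease to $\frac12f''(0)[h,h]$ and to pass to arbitrary $X$ as before.
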